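\documentclass[aps,prx,11pt,tightenlines,onecolumn,notitlepage,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\tr}{tr}
\newcommand{\tre}{\tr_{\mathrm{env}}}
\newcommand{\cE}{\mathcal E}
\newcommand{\cU}{\mathcal U}
\newcommand{\cN}{\mathcal N}
\newcommand{\cM}{\mathcal M}
\newcommand{\Ex}{\mathbb E}
\newcommand{\hP}{\widehat P}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}

\begin{document}

\title{Dissipation Bounds the Coherence Cost of Approximate State Conversion by Thermal Operations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For finite-dimensional quantum systems, we prove that a state conversion achieved by a Gibbs-preserving channel with entropy production $\Sigma$ can be achieved, within trace distance $\varepsilon$, by a thermal operation that consumes a source of coherence with energy range $O((\Sigma+1)/\varepsilon^2)\,k_BT$ and additional work $O(1+\ln(1/\varepsilon))\,k_BT$. The constants are independent of the dimensions and the Hamiltonians. For $\Sigma\geq1$ and $\varepsilon<1/2$, this energy range is optimal in the worst case up to a constant factor. The proof rests on a sharp remainder term for the data processing inequality, which measures the failure of a channel to commute with time evolution on the given state. We then consider arbitrary sequences of states whose Hamiltonians and log-dimensions are at most extensive, without assuming ergodicity or translation invariance. We give a necessary and sufficient condition for their asymptotic convertibility by thermal operations with a sublinear source of coherence. Two such sequences are reversibly convertible in this model if and only if they are reversibly convertible by Gibbs-preserving maps, even when they contain macroscopic superpositions of energy.
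\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

The resource theory of thermodynamics has two standard classes of free processes. Thermal operations are energy-conserving interactions with a heat bath~\cite{Janzing,HO,Brandao}. Gibbs-preserving maps are only required to respect equilibrium, and they are much easier to analyze. They are also more powerful, because they can create superpositions of energy levels~\cite{FOR}. To imitate such a map by a thermal operation one must supply a source of coherence, or \emph{clock}. The size of that clock determines how much physical meaning a result about Gibbs-preserving maps has.

For many independent copies of a state, a clock with sublinear energy range is enough~\cite{Brandao}. The optimal many-copy rates without any clock were recently found by Yamanouchi, Ishii, and Shiraishi~\cite{YIS} and by Mitsuhashi and Tajima~\cite{MT}. For a single system, convertibility by maps that are both Gibbs preserving and time covariant was characterized in Ref.~\cite{GJBDM}. Tajima and Takagi~\cite{TT} studied the implementation of an entire Gibbs-preserving channel. They showed that its coherence cost can diverge as the error vanishes, and they gave upper bounds that grow with the spectral ranges of the Hamiltonians.

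For correlated systems, Sagawa, Faist, Kato, Matsumoto, Nagaoka, and Brand\~ao~\cite{SFKMNB} proved that a sublinear clock suffices for states whose min and max divergences from the Gibbs state nearly coincide. These include the ergodic states of lattice systems with a local, translation-invariant Hamiltonian. The key step, their Lemma~4, shows that such a state has almost no coherence between distant energies. A condition that expresses reversibility thus ends up controlling the size of the clock. Their conversions all pass through the thermal state, and they leave open which other states are reversibly convertible into one another.

In this work we ask whether their observation reflects a general law: \emph{does every conversion that dissipates little require only a small clock?} The reason cannot be that the states have little coherence, since both of them may now be macroscopic superpositions. We show that the answer is nevertheless yes.

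\paragraph{Main result}
Let a Gibbs-preserving channel between finite-dimensional systems convert $\rho$ into $\rho'$ with entropy production $\Sigma$. We prove that a thermal operation performs the same conversion within error $\varepsilon$ using a clock of energy range
\begin{equation}
 \eta=O\!\left(\frac{\Sigma+1}{\varepsilon^2}\right)k_BT
\end{equation}
and additional work logarithmic in $1/\varepsilon$ (Theorem~\ref{thm:clock}). No dimension or spectral range enters. For $\varepsilon<1/2$, a qubit example requires $\eta\geq k_BT\,\Sigma/(8\varepsilon^2)$, however much work is supplied (Proposition~\ref{prop:optimal}). The proof uses a remainder term for the data processing inequality (Theorem~\ref{thm:covariance}): on the state $\rho$, the channel nearly commutes with time evolution, on average over times much shorter than $\hbar/[(\Sigma+1)k_BT]$.

We then turn to arbitrary sequences of states whose Hamiltonians and log-dimensions are $O(n)$. Theorem~\ref{thm:criterion} characterizes their asymptotic convertibility by thermal operations with a sublinear clock, in terms of an operator-valued characteristic function of the free energy. For conversions with $o(n)$ entropy production, these operations are exactly as powerful as Gibbs-preserving maps (Theorem~\ref{thm:nodiss}). The two models therefore have the same reversibility classes, and Corollary~\ref{cor:rev} describes them. This answers the question left open in Ref.~\cite{SFKMNB} for such sequences.

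\paragraph{Structure of the paper}
Section~\ref{sec:prelim} fixes the framework. Section~\ref{sec:oneshot} proves the bound on the clock and its optimality, and Section~\ref{sec:asympt} treats the thermodynamic limit. Section~\ref{sec:discussion} discusses the scope of the results. The Appendix constructs the thermal operation used in both parts.

\section{Preliminaries}\label{sec:prelim}

We set $\hbar=k_BT=1$. The input and output systems $S,S'$ are finite dimensional, with Hamiltonians $H,H'$ and Gibbs weights $\gamma=e^{-H}$, $\gamma'=e^{-H'}$. We write $\cU_t(Y)=e^{iHt}Ye^{-iHt}$, and $\cU'_t$ for the same map on $S'$. A \emph{channel} is a completely positive (CP) trace-preserving map. Complex powers of a state are taken on its support.

\subsection{Distances and divergence}

The Kullback-Leibler divergence $S_1(\rho\|\gamma)=\tr[\rho\ln\rho]+\tr[\rho H]$ is the free energy of $\rho$. We use the fidelity $F(\rho,\sigma)=\|\rho^{1/2}\sigma^{1/2}\|_1$ and the generalized trace distance
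\[
 D(\rho,\sigma)=\tfrac12\|\rho-\sigma\|_1+\tfrac12|\tr\rho-\tr\sigma|\leq\|\rho-\sigma\|_1 .
\]
For normalized states, $D\leq\sqrt{2(1-F)}$. Operators $\alpha,\alpha'$ of Hilbert-Schmidt norm at most one satisfy
\begin{equation}\label{eq:vec}
 \|\alpha\alpha^\dagger-\alpha'\alpha'^\dagger\|_1\leq2\|\alpha-\alpha'\|_2 .
\end{equation}

\subsection{Thermodynamic operations}

We use the framework of Ref.~\cite{SFKMNB}. A \emph{thermal operation} (TO) is a map $Y\mapsto\tr_B[V(Y\otimes\tau_B)V^\dagger]$, or a limit of such maps. Here $\tau_B$ is the Gibbs state of a finite bath, and $V$ is a partial isometry with $V(H+H_B)=(H'+H_B)V$. A \emph{Gibbs-preserving map} (GPM) is a CP trace-nonincreasing map with $\Phi(\gamma)\leq\gamma'$. Every TO is a GPM. Let $*$ denote either class.

\begin{definition}[Assisted and asymptotic processes~\cite{SFKMNB}]
A map $\Phi$ is a \emph{$(w,\eta)$-assisted $*$ process} if
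\[
 \Phi(Y)=\bra{E',\zeta'}\,\widetilde\Phi\bigl(Y\otimes\proj{E,\zeta}\bigr)\,\ket{E',\zeta'}
\]
for a $*$ operation $\widetilde\Phi$. The vectors $\ket E,\ket{E'}$ are energy eigenstates of batteries, with $E-E'=w$. The vectors $\ket\zeta,\ket{\zeta'}$ are states of clocks, possibly infinite dimensional, whose Hamiltonians have norm at most $\eta$.

For sequences $\hP=\{\rho_n\}$ and $\hP'=\{\rho_n'\}$ with Hamiltonians $H_n,H_n'$, we write $\hP\xrightarrow[*]{w}\hP'$ if there are $(w_n,\eta_n)$-assisted $*$ processes $\Phi_n$ such that $w_n/n\to w$, $\eta_n/n\to0$, and $D(\Phi_n(\rho_n),\rho_n')\to0$.
\end{definition}

The parameters $w,\eta$ and the errors add under composition, and adding a constant $c$ to $H'$ changes $w$ to $w+c$~\cite[Appendix~B]{SFKMNB}. We also need the following elementary facts, the second of which is the usual restriction on modes of asymmetry~\cite{MS}.

\begin{lemma}\label{lem:basic}
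Let $\Phi$ be a $(w,\eta)$-assisted $*$ process. Then $\Phi(\gamma)\leq e^{w+2\eta}\gamma'$. If $*=\mathrm{TO}$, all frequencies of the trigonometric sum $t\mapsto\cU'_{-t}\circ\Phi\circ\cU_t$ lie in $[-4\eta,4\eta]$, and every state $\rho$ satisfies
\begin{equation}\label{eq:bernstein}
 \|\Phi(\cU_t(\rho))-\cU_t'(\Phi(\rho))\|_1\leq4\eta|t| .
\end{equation}
\end{lemma}

\begin{proof}
The projector $\proj{E,\zeta}$ is at most $e^{E+\eta}$ times the Gibbs weight of the input ancillas. The Gibbs weight of the output ancillas has expectation at most $e^{-E'+\eta}$ in $\ket{E',\zeta'}$. This proves the first claim.

For a TO, label the Kraus operators of $\Phi$ by the initial and final energy eigenstates of the bath. By energy conservation, each of them changes the system energy by amounts that lie in an interval of length $4\eta$. This bounds the frequencies, and the bound persists under limits. Bernstein's inequality, applied to $\tr[B\,\cU'_{-t}\Phi\,\cU_t(\rho)]$ with $\|B\|_\infty\leq1$, gives~\eqref{eq:bernstein}.
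\end{proof}

Conversely, a clock can implement a map that has been averaged over time. Let
\begin{equation}\label{eq:fejer}
 k_L(t)=\frac{2\sin^2(Lt/2)}{\pi Lt^2},\qquad \int k_L(t)e^{it\nu}dt=\Bigl(1-\frac{|\nu|}{L}\Bigr)_+ ,
\end{equation}
be the Fej\'er probability density, and define $\cE_L=\int k_L(t)\,\cU'_{-t}\circ\cE\circ\cU_t\,dt$. Integrals run over $\mathbb R$ unless limits are shown.

\begin{proposition}\label{prop:implement}
Let $\cE$ be CP and trace nonincreasing, with $\cE(\gamma)\leq e^w\gamma'$. For every integer $L\geq1$ and every $v\geq0$, there is a $(w+v+1,3L)$-assisted thermal operation $\Phi$ such that, for all states $\rho$,
\[
 \|\Phi(\rho)-\cE_L(\rho)\|_1\leq 11/\sqrt L+2e^{-v/2}.
\]
\end{proposition}

This auxiliary statement is assembled from known techniques, and we prove it in the Appendix. Our task is to decide how large $L$ must be for $\cE_L(\rho)$ to be close to $\cE(\rho)$.

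\section{Coherence cost of state conversion}\label{sec:oneshot}

\subsection{Bounds in terms of entropy production}

Let $\cE$ be a channel with $\cE(\gamma)\leq e^w\gamma'$, that is, a Gibbs-preserving channel assisted by work $w$. Its \emph{entropy production} on a state $\rho$ is
\[
 \Sigma=S_1(\rho\|\gamma)+w-S_1(\cE(\rho)\|\gamma') .
\]
The data processing inequality says that $\Sigma\geq0$. We strengthen it as follows.

\begin{theorem}\label{thm:covariance}
For every channel with $\cE(\gamma)\leq e^w\gamma'$ and every state $\rho$,
\begin{equation}\label{eq:main}
 \Sigma\;\geq\;\int\frac{\pi}{\sinh^2\pi t}\Bigl[1-F\bigl(\cE(\cU_t(\rho)),\,\cU_t'(\cE(\rho))\bigr)\Bigr]dt .
\end{equation}
\end{theorem}

The case $\Sigma=0$ goes back to Petz's theory of sufficiency~\cite{Petz}. Its stability for small $\Sigma$ has been studied extensively~\cite{CV,GW,JRSWW}, and a defect of the Connes cocycles also appears in the recent data processing equality of Ref.~\cite{Yang}. We need a statement that remains useful when $\Sigma$ is large. The double pole of the kernel at $t=0$ provides this, and it leads to our first main theorem.

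\begin{theorem}\label{thm:clock}
Let $\cE$ be a channel with $\cE(\gamma)\leq e^w\gamma'$, let $L\geq1$ be an integer, and let $v\geq0$. There is a $(w+v+1,3L)$-assisted thermal operation $\Phi$ such that every state $\rho$, with its entropy production $\Sigma$, satisfies
\begin{equation}\label{eq:clock}
 D(\Phi(\rho),\cE(\rho))\leq\frac{2\sqrt\Sigma+14}{\sqrt L}+2e^{-v/2}.
\end{equation}
In particular, for $0<\varepsilon<1$, the state $\rho$ can be converted into $\cE(\rho)$ within error $\varepsilon$ using work $w+1+2\ln(4/\varepsilon)$ and a clock with $\eta\leq c(\Sigma+1)/\varepsilon^2$, where $c$ is an absolute constant.
\end{theorem}

\begin{proposition}[Optimality]\label{prop:optimal}
The right-hand side of~\eqref{eq:main} cannot be multiplied by any constant larger than one. Moreover, for every $\Sigma>0$ and $0<\varepsilon<1/2$, there is a Gibbs-preserving conversion of qubit states with entropy production $\Sigma$ such that any $(w,\eta)$-assisted thermal operation achieving it within error $\varepsilon$ has $\eta\geq\Sigma/(8\varepsilon^2)$, whatever the value of $w$.
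\end{proposition}

\subsection{Proof of Theorems~\ref{thm:covariance} and~\ref{thm:clock} and Proposition~\ref{prop:optimal}}

Replacing $H'$ by $H'-w$, we may assume $w=0$. Write $\cE(Y)=\tre[VYV^\dagger]$ with an isometry $V$, and put $\rho'=\cE(\rho)$.

\subsubsection{A quadratic remainder}

Let $H=\sum_iE_iP_i$ and $\rho=\sum_jr_jQ_j$ be spectral decompositions, with $r_j>0$. Following Nussbaum and Szko\l a~\cite{NS}, assign the probability $p_{ij}=r_j\tr[P_iQ_j]$ to the value $x_{ij}=E_i+\ln r_j$. The mean of this distribution is $S_1(\rho\|\gamma)$. With $f(y)=1/(1+e^{-y})$, define
\[
 A_u=\sum_{i,j}f(x_{ij}-u)P_iQ_j,\qquad G(u)=\sum_{i,j}p_{ij}f(x_{ij}-u),\qquad u\in\mathbb R .
\]
Primed quantities are defined in the same way from $H'$ and $\rho'$. The next lemma is a form of the resolvent remainder of Refs.~\cite{Petz,CV}. We derive it from Kosaki's variational functional~\cite{Kosaki}.

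\begin{lemma}\label{lem:remainder}
The operator $z(u)=(VA_u-A'_uV)\rho^{1/2}$ satisfies $\|z(u)\|_2^2\leq G(u)-G'(u)$.
\end{lemma}

\begin{proof}
Since $f(x_{ij}-u)=r_j/(r_j+e^{u-E_i})$, we have $A_u\rho+e^u\gamma A_u=\rho$. Completing the square therefore gives, for every operator $B$,
\begin{align}
 J(B)&:=2\operatorname{Re}\tr[B\rho]-\|B\rho^{1/2}\|_2^2-e^u\tr[\gamma BB^\dagger]\nonumber\\
 &=G(u)-\|(B-A_u)\rho^{1/2}\|_2^2-e^u\|\gamma^{1/2}(B-A_u)\|_2^2 .\label{eq:square}
\end{align}
In particular, the output functional satisfies $J'(A_u')=G'(u)$.

Take $B=V^\dagger A'_uV$, and set $\alpha=A_u\rho^{1/2}$ and $\alpha'=A'_uV\rho^{1/2}$. Then $\tr[B\rho]=\tr[A'_u\rho']$, $B\rho^{1/2}=V^\dagger\alpha'$, and $\|\alpha'\|_2=\|A_u'\rho'^{1/2}\|_2$. From $VV^\dagger\leq I$ we obtain
\[
 \tr[\gamma BB^\dagger]\leq\tr[\cE(\gamma)A'_uA_u'^\dagger]\leq\tr[\gamma'A'_uA_u'^\dagger].
\]
Hence $J(B)\geq G'(u)+\|\alpha'\|_2^2-\|V^\dagger\alpha'\|_2^2$. Combining this with~\eqref{eq:square},
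\[
 G(u)-G'(u)\geq\|V^\dagger\alpha'-\alpha\|_2^2+\|\alpha'\|_2^2-\|V^\dagger\alpha'\|_2^2=\|V\alpha-\alpha'\|_2^2 .\qedhere
\]
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:covariance}}

\begin{proof}
Because $\int[f(x-u)-f(x'-u)]du=x-x'$, the integral of $G-G'$ is the difference of the two means, which is $\Sigma$. Lemma~\ref{lem:remainder} thus gives $\int\|z(u)\|_2^2du\leq\Sigma$.

We evaluate this integral by a Fourier transform. Collecting terms, we write $z(u)=\sum_xf(x-u)c_x$, a finite sum whose operator coefficients satisfy
\begin{equation}\label{eq:cocycle}
 \sum_xe^{itx}c_x=Ve^{iHt}\rho^{1/2+it}-e^{iH't}\rho'^{\,it}V\rho^{1/2}=:\alpha_t-\alpha_t' .
\end{equation}
The support projector of $\rho'$ acts as the identity on the range of $V\rho^{1/2}$. Thus $\sum_xc_x=0$, and $z(u)$ decays exponentially at both ends. The logistic density $df/dy$ has characteristic function $\pi t/\sinh\pi t$, so integration by parts gives
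\[
 \int e^{itu}z(u)\,du=\frac{\pi}{i\sinh\pi t}\,(\alpha_t-\alpha'_t).
\]
By Plancherel's theorem,
\[
 \Sigma\geq\int\frac{\pi}{2\sinh^2\pi t}\,\|\alpha_t-\alpha'_t\|_2^2\,dt .
\]
Finally, $\tre[\alpha_t\alpha_t^\dagger]=\cE(\cU_t(\rho))$ and $\tre[\alpha'_t\alpha_t'^\dagger]=\cU'_t(\rho')$, since the imaginary powers of $\rho$ and $\rho'$ cancel. The operators $\alpha_t$ and $\alpha_t'$ are therefore purifications of these two states. Uhlmann's theorem gives $\|\alpha_t-\alpha'_t\|_2^2\geq2(1-F)$, with $F$ the fidelity in~\eqref{eq:main}.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:clock}}

\begin{proof}
The function
\begin{equation}\label{eq:r}
 r(t)=\frac1{\pi t^2}-\frac{\pi}{\sinh^2\pi t}
\end{equation}
is nonnegative and has integral $2$, as is seen from its primitive $\coth\pi t-1/(\pi t)$. By~\eqref{eq:fejer}, $k_L(t)\leq(2/L)[\pi/\sinh^2\pi t+r(t)]$. Concavity and unitary invariance of the fidelity, followed by Theorem~\ref{thm:covariance}, yield
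\[
 1-F(\cE_L(\rho),\rho')\leq\int k_L(t)\bigl[1-F(\cE(\cU_t(\rho)),\cU_t'(\rho'))\bigr]dt\leq\frac{2\Sigma+4}{L}.
\]
Hence $D(\cE_L(\rho),\rho')\leq(2\sqrt\Sigma+3)/\sqrt L$, and Proposition~\ref{prop:implement} gives~\eqref{eq:clock}. For the last claim, take $v=2\ln(4/\varepsilon)$ and $L=\lceil(4\sqrt\Sigma+28)^2/\varepsilon^2\rceil$.
\end{proof}

\subsubsection{Proof of Proposition~\ref{prop:optimal}}

\begin{proof}
We use the channel of Ref.~\cite{FOR}. Let $H=H'=\Delta\proj1$ with $\Delta>0$, let $\ket\phi=\sqrt p\ket0+\sqrt{1-p}\ket1$, and put
\begin{equation}\label{eq:FOR}
 \cE(Y)=\bra1Y\ket1\,\proj\phi+\bra0Y\ket0\,\bigl(\gamma-e^{-\Delta}\proj\phi\bigr).
\end{equation}
This is a channel with $\cE(\gamma)=\gamma$. It maps $\rho=\proj1$ to $\proj\phi$ with $\Sigma=p\Delta$.

In~\eqref{eq:main} we have $1-F\geq(1-F^2)/2=p(1-p)(1-\cos\Delta t)$. Using~\eqref{eq:r} and $\int(1-\cos\Delta t)/(\pi t^2)\,dt=\Delta$, the right-hand side of~\eqref{eq:main} is at least $p(1-p)(\Delta-4)$. The ratio of this number to $\Sigma$ tends to one as $p\to0$ and $\Delta\to\infty$.

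For the second claim, choose $p=2\varepsilon^2$ and $\Delta=\Sigma/p$. The input is stationary. If $4\eta<\Delta$, Lemma~\ref{lem:basic} forces the output of an assisted thermal operation to be diagonal. Its distance from $\proj\phi$ is then at least $\sqrt{p(1-p)}>\varepsilon$. Thus $\eta\geq\Delta/4=\Sigma/(8\varepsilon^2)$.
\end{proof}

\subsection{Remark on correlations with a reference system}\label{sec:reference}

Theorem~\ref{thm:clock} reproduces the output state. It cannot be extended to reproduce the correlations with an inaccessible reference system as well.

To see this, let $H=H'$ have a level $\ket0$ of energy zero and levels $\ket1,\dots,\ket N$ of energy $\ln N$. The Kraus operators $K_j=N^{-1/2}\ket j\bra0+\ket0\bra j$, for $1\leq j\leq N$, define a channel that fixes the Gibbs state $\gamma/2$. On that state, $\Sigma=0$. The channel maps the purification $(\ket{00}+N^{-1/2}\sum_j\ket{jj})/\sqrt2$ to the uniform mixture of the vectors $(\ket{j0}+\ket{0j})/\sqrt2$. In this mixture, the norm-one observable $\sum_j(\ket{j0}\bra{0j}+\ket{0j}\bra{j0})$ has expectation one.

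This expectation involves only the frequencies $\pm2\ln N$ of the channel. By Lemma~\ref{lem:basic}, it vanishes for every assisted thermal operation with $\eta<\frac12\ln N$. The error on the joint state is then at least $1/2$.

\section{Asymptotic convertibility of extensive sequences}\label{sec:asympt}

\subsection{Criteria for convertibility and reversibility}

\begin{definition}
A sequence $\hP=\{\rho_n\}$ with Hamiltonians $H_n$ on spaces of dimension $d_n$ is \emph{extensive} if $\|H_n\|_\infty=O(n)$ and $\ln d_n=O(n)$. Its \emph{characteristic operators} are
\[
 \chi_n(t)=e^{itH_n/n}\rho_n^{1+it/n},\qquad t\in\mathbb R .
\]
\end{definition}

Every sequence of states of $n$ spins with a bounded finite-range interaction is extensive. The trace of $\chi_n(t)$ is the characteristic function of the fluctuating free energy per site, $x_{ij}/n$. The operator $\chi_n(t)$ also retains the coherence between different values of this variable. It is a Connes cocycle at time $t/n$ applied to $\rho_n$. Without the rescaling of time, such cocycles are known to classify quantum statistical experiments~\cite{GJ}.

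An \emph{instrument} is a finite family of CP maps whose sum is a channel. No thermodynamic or symmetry constraint is imposed on the instruments and channels in the following statements.

\begin{theorem}\label{thm:criterion}
Let $\hP,\hP'$ be extensive. Then $\hP\xrightarrow[\mathrm{TO}]{w}\hP'$ if and only if there are instruments $\{\cN_{n,a}\}_a$, with outcomes $a\in[0,\infty)$, such that
\begin{equation}\label{eq:criterion}
 \lim_{n\to\infty}\Bigl\|\sum_ae^{it(w-a)}\cN_{n,a}(\chi_n(t))-\chi'_n(t)\Bigr\|_1=0\qquad\text{for all }t\in\mathbb R .
\end{equation}
\end{theorem}

The outcome $a$ is a classical record of the entropy produced per site. The second main theorem concerns the case in which this record is trivial. We call the rate $w$ \emph{dissipationless} for $(\hP,\hP')$ if
\begin{equation}\label{eq:nodiss}
 \lim_{n\to\infty}\frac1n\bigl[S_1(\rho'_n\|\gamma'_n)-S_1(\rho_n\|\gamma_n)\bigr]=w .
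\end{equation}

\begin{theorem}\label{thm:nodiss}
For extensive $\hP,\hP'$ and $w\in\mathbb R$, the following are equivalent:
\begin{enumerate}
\item[(a)] $\hP\xrightarrow[\mathrm{GPM}]{w}\hP'$, and $w$ is dissipationless;
\item[(b)] $\hP\xrightarrow[\mathrm{TO}]{w}\hP'$, and $w$ is dissipationless;
\item[(c)] there are channels $\cN_n$ with $\|e^{itw}\cN_n(\chi_n(t))-\chi_n'(t)\|_1\to0$ for all $t\in\mathbb R$.
\end{enumerate}
\end{theorem}

We say that two sequences are \emph{reversibly convertible at rate $w$} if $\hP\xrightarrow[*]{w}\hP'$ and $\hP'\xrightarrow[*]{-w}\hP$.

\begin{corollary}\label{cor:rev}
Two extensive sequences are reversibly convertible at rate $w$ by thermal operations if and only if they are so by Gibbs-preserving maps. This happens exactly when condition~(c) holds for both $(\hP,\hP',w)$ and $(\hP',\hP,-w)$.
\end{corollary}

\subsection{Proof of Theorems~\ref{thm:criterion} and~\ref{thm:nodiss}}

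Replacing $H_n'$ by $H_n'-nw$, we may assume $w=0$. We drop the index $n$. The sign $\simeq$ means that the difference tends to zero, in Hilbert-Schmidt norm for purifications and in trace norm otherwise.

\subsubsection{A free-energy observable}

We first replace the cocycle by a one-parameter unitary group.

\begin{lemma}\label{lem:X}
Consider an extensive sequence, and states $\sigma$ with $\rho\leq2\sigma$. Let $\mathcal D$ be the pinching onto the $m=O(n)$ eigenspaces of $\lfloor H\rfloor$, and put
\[
 \omega=\tfrac12\bigl(\mathcal D(\sigma)+I/d\bigr),\qquad X=\lfloor H\rfloor+\ln\omega .
\]
Then $[X,\omega]=0$, $\|X\|_\infty=O(n)$, $\tr[\rho X]=S_1(\rho\|\gamma)+O(\ln n)$, and
\begin{equation}\label{eq:Xorder}
 \sigma\leq2m\,\omega,\qquad\gamma\leq e^{-X}\omega\leq e\gamma .
\end{equation}
Moreover, if $s=s_n$ satisfies $s\ln n\to0$, then
\begin{equation}\label{eq:Xapprox}
 e^{isX}\rho\simeq e^{isH}\rho^{1+is},\qquad e^{isX}\rho e^{-isX}\simeq\cU_s(\rho).
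\end{equation}
\end{lemma}

\begin{proof}
The pinching inequality $\sigma\leq m\mathcal D(\sigma)$ and the identity $e^{-X}\omega=e^{-\lfloor H\rfloor}$ give~\eqref{eq:Xorder}. The norm bound follows from $\omega\geq I/(2d)$. Since $\rho\leq4m\omega$, we have $0\leq S_1(\rho\|\omega)\leq\ln(4m)$, which gives the estimate for $\tr[\rho X]$.

Write $\omega=\sum_iq_iR_i$ in spectral form, and let $y$ take the value $\ln(r_j/q_i)$ with probability $r_j\tr[R_iQ_j]$. Then $\Ex y=S_1(\rho\|\omega)$ and $\Ex e^{-y}\leq1$, so $\Ex|y|\leq\ln(4m)+2$. It follows that
\[
 \|\omega^{is}\rho^{1/2}-\rho^{1/2+is}\|_2^2=\Ex|1-e^{isy}|^2\leq2|s|\,\Ex|y|\to0 .
\]
As $\|e^{is\lfloor H\rfloor}-e^{isH}\|_\infty\leq|s|$, we obtain $e^{isX}\rho^{1/2}\simeq e^{isH}\rho^{1/2+is}$. Multiplication by $\rho^{1/2}$ gives the first relation in~\eqref{eq:Xapprox}, and~\eqref{eq:vec} gives the second.
\end{proof}

We will also use a consequence of the Cauchy-Schwarz inequality. Let $\cM_b(Y)=\tre[W_bYW_b^\dagger]$ be CP maps whose integral, or sum, is trace nonincreasing. For a unitary $U$ and a bounded function $c$, writing $\cM_b(U\rho)=\tre[(W_bU\rho^{1/2})(W_b\rho^{1/2})^\dagger]$ shows that
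\begin{equation}\label{eq:CS}
 \Bigl\|\int c(b)\,\cM_b(U\rho)\,db\Bigr\|_1^2\leq\int|c(b)|^2\tr\cM_b(\rho)\,db .
\end{equation}

\subsubsection{Sufficiency in Theorem~\ref{thm:criterion}}\label{sec:suff}

\begin{proof}
Assume~\eqref{eq:criterion} and put $\cN=\sum_a\cN_a$. The case $t=0$ gives $\cN(\rho)\simeq\rho'$. Apply Lemma~\ref{lem:X} to the input with $\sigma=\rho$, and then to the output with $\sigma'=\frac12(\rho'+\cN(\omega))$. This choice ensures that
\begin{equation}\label{eq:dom}
 \cN(\omega)\leq4m'\omega' .
\end{equation}
Let $V$ be a Stinespring isometry of the instrument that stores the outcome in the environment. Let $A\geq0$ be the environment observable that equals $na$ on outcome $a$, and define the isometries
\[
 V_s=e^{-is(X'+A)}Ve^{isX}.
\]
For $s=t/n$, Eqs.~\eqref{eq:criterion} and~\eqref{eq:Xapprox} give $\tre[e^{-isA}Ve^{isX}\rho V^\dagger]\simeq e^{isX'}\rho'$. Multiplying by $e^{-isX'}$ and taking the trace, we find $\tr[V_s\rho V^\dagger]\to1$. Therefore
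\begin{equation}\label{eq:intertwine}
 V_{t/n}\,\rho^{1/2}\simeq V\rho^{1/2}\qquad\text{for all }t .
\end{equation}

Fix $\theta>0$ and put $L=\lceil\theta n\rceil$. Define the contraction $\widetilde V=\int k_L(s)V_s\,ds$ and the trace-nonincreasing map $\cE(Y)=\tre[\widetilde VY\widetilde V^\dagger]$. In the variable $t=ns$, the densities $k_L$ have a common integrable majorant. Dominated convergence and~\eqref{eq:intertwine} thus give, for $s=t/n$,
\[
 e^{-is(X'+A)}\widetilde Ve^{isX}\rho^{1/2}=\int k_L(s')V_{s+s'}\rho^{1/2}ds'\simeq V\rho^{1/2}.
\]
By~\eqref{eq:vec} and~\eqref{eq:Xapprox}, it follows that $\cE(\cU_{t/n}(\rho))\simeq\cU'_{t/n}(\rho')$ for every $t$. A second use of dominated convergence yields
\begin{equation}\label{eq:ELrho}
 \cE_L(\rho)\simeq\rho' .
\end{equation}

It remains to bound $\cE(\gamma)$. Expand $V_s=\sum_\nu e^{is\nu}V^{(\nu)}$. By~\eqref{eq:fejer},
\[
 Z:=e^{X'/2}\widetilde Ve^{-X/2}=e^{-A/2}\sum_\nu\Bigl(1-\frac{|\nu|}{L}\Bigr)_+e^{-\nu/2}\,V^{(\nu)}=e^{-A/2}\int g(s)V_s\,ds,
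\]
where $g$ has Fourier transform $(1-|\nu|/L)_+e^{-\nu/2}$. This transform is the convolution of $h(\nu)=L^{-1/2}e^{-\nu/2}\mathbf 1_{|\nu|\leq L/2}$ with itself. Plancherel's theorem gives $\|g\|_{L^1}=\|h\|_{L^2}^2\leq e^{L/2}$.

We now use the operator Cauchy-Schwarz inequality, the bound $e^{-A}\leq I$, the commutation relations in Lemma~\ref{lem:X}, and~\eqref{eq:dom}:
\[
 \tre[Z\omega Z^\dagger]\leq\|g\|_{L^1}\int|g(s)|\,e^{-isX'}\cN(\omega)e^{isX'}ds\leq4m'e^L\omega' .
\]
By~\eqref{eq:Xorder},
\[
 \cE(\gamma)\leq\cE(e^{-X}\omega)=e^{-X'/2}\tre[Z\omega Z^\dagger]e^{-X'/2}\leq4m'e^{L+1}\gamma' .
\]
Apply Proposition~\ref{prop:implement} with $v=\sqrt n$. In view of~\eqref{eq:ELrho}, it converts $\rho$ into $\rho'$ with vanishing error, work $\theta n+o(n)$, and clock range $3\theta n+O(1)$. Letting $\theta\to0$ sufficiently slowly with $n$ completes the proof.
\end{proof}

\subsubsection{Necessity in Theorem~\ref{thm:criterion}}

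\begin{proof}
Let $\Phi$ be $(w_n,\eta_n)$-assisted thermal operations with $w_n,\eta_n=o(n)$ and $\Phi(\rho)\simeq\rho'$. Write $\Phi(Y)=\tre[VYV^\dagger]$ with a contraction $V$. Apply Lemma~\ref{lem:X} with $\sigma=\rho$ and $\sigma'=\rho'$. Choose $L=o(n)$ such that $|w_n|+\eta_n+\ln n=o(L)$.

We construct an instrument that measures the decrease of $X$ with resolution $L$. This time put $V_s=e^{-isX'}Ve^{isX}=\sum_\nu e^{is\nu}V^{(\nu)}$. For a bounded, compactly supported function $\varphi$, define $W_b^\varphi=\sum_\nu\varphi(\nu-b)V^{(\nu)}$. Plancherel's theorem gives
\begin{equation}\label{eq:window}
 \int W_b^\varphi Y(W_b^{\varphi})^\dagger db=\int p_\varphi(s)\,V_sYV_s^\dagger\,ds,\qquad p_\varphi(s)=\frac1{2\pi}\Bigl|\int\varphi(y)e^{-isy}dy\Bigr|^2,
\end{equation}
and $\int p_\varphi=\|\varphi\|_{L^2}^2$. Take $\varphi_0=L^{-1/2}\mathbf 1_{[-L/2,L/2]}$, for which $p_{\varphi_0}=k_L$. Set $W_b=W_b^{\varphi_0}$ and $\cM_b(Y)=\tre[W_bYW_b^\dagger]$. By~\eqref{eq:window}, $\int\cM_b\,db$ is trace nonincreasing.

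For $s=O(1/L)$, Eqs.~\eqref{eq:bernstein} and~\eqref{eq:Xapprox} imply $\tre[V_s\rho V_s^\dagger]\simeq\rho'$. Dominated convergence in the variable $Ls$ therefore gives
\begin{equation}\label{eq:Mrho}
 \int\cM_b(\rho)\,db\simeq\rho' .
\end{equation}
Next, let $s=t/n$. The operator $e^{-isb}e^{-isX'}W_be^{isX}-W_b$ equals $W_b^\varphi$ for $\varphi(y)=(e^{isy}-1)\varphi_0(y)$, and $\|\varphi\|_{L^2}\leq|s|L\to0$. By~\eqref{eq:window}, the Cauchy-Schwarz inequality, and~\eqref{eq:Mrho},
\begin{equation}\label{eq:Mchi}
 \int e^{-isb}\cM_b(e^{isX}\rho)\,db\simeq e^{isX'}\int\cM_b(\rho)\,db\simeq e^{isX'}\rho' .
\end{equation}

We now show that negative outcomes are negligible on the scale $n$. Since $\omega$ commutes with $X$, the operators $V^{(\nu)}\omega^{1/2}$ are mutually orthogonal. Using $\rho\leq2m\omega$, then~\eqref{eq:Xorder} and Lemma~\ref{lem:basic}, we obtain
\begin{align*}
 \int_{-\infty}^{-2L}\tr\cM_b(\rho)\,db&\leq2m\sum_{\nu\leq-L}\|V^{(\nu)}\omega^{1/2}\|_2^2\leq2m\,e^{-L}\sum_\nu e^{-\nu}\|V^{(\nu)}\omega^{1/2}\|_2^2\\
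 &=2m\,e^{-L}\tr\bigl[e^{X'}\Phi(e^{-X}\omega)\bigr]\leq2m\,e^{1+w_n+2\eta_n-L}\to0 .
\end{align*}

Let $a(b)=\max\{0,\lfloor b\rfloor\}/n$, and let $\cN_a$ be the integral of $\cM_b$ over $\{b:a(b)=a\}$. Only finitely many of these maps are nonzero. For $b\geq-2L$ we have $|a(b)-b/n|\leq2L/n\to0$. Thus, by~\eqref{eq:CS}, we may replace $e^{-isb}$ by $e^{-ita(b)}$ in~\eqref{eq:Mchi}. Finally, add to $\cN_0$ a CP map that makes the sum trace preserving. This map has vanishing probability on $\rho$ by~\eqref{eq:Mrho}, so its contribution vanishes by~\eqref{eq:CS}. Together with~\eqref{eq:Xapprox}, this proves~\eqref{eq:criterion}.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:nodiss} and Corollary~\ref{cor:rev}}\label{sec:proof4}

\begin{proof}
Suppose first that $\hP\xrightarrow[\mathrm{GPM}]{0}\hP'$. By Lemma~\ref{lem:basic}, there are CP trace-nonincreasing maps with $\Phi(\rho)\simeq\rho'$ and $\Phi(\gamma)\leq e^{u_n}\gamma'$, where $u_n=o(n)$. Adjoin to $S'$ a level $\ket\perp$ of energy $u_n-\ln\tr\gamma=O(n)$, and put
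\[
 \cE(Y)=\Phi(Y)\oplus\bigl(\tr Y-\tr\Phi(Y)\bigr)\proj\perp .
\]
This is a Gibbs-preserving channel assisted by work $u_n$, and $\cE(\rho)\simeq\rho'\oplus0$. By extensivity and Fannes' inequality, its entropy production satisfies
\begin{equation}\label{eq:Sigman}
 0\leq\Sigma_n=S_1(\rho\|\gamma)-S_1(\rho'\|\gamma')+o(n).
\end{equation}

If (a) holds, then $\Sigma_n=o(n)$. Apply Theorem~\ref{thm:clock} with $L=\lceil\sqrt{n(\Sigma_n+1)}\rceil$ and $v=\sqrt n$, and afterwards project onto $S'$, which is a thermal operation. The error vanishes, while the work and the clock range are $o(n)$. This proves (b). The converse holds because every TO is a GPM.

To compare (b) and (c), take any instruments satisfying~\eqref{eq:criterion}, and use the notation of Section~\ref{sec:suff}. Let $x$ be the outcome of measuring $X/n$ in $\rho$. Let $(x',a)$ be the outcomes of measuring $X'/n$ and $A/n$ in $V\rho V^\dagger$. By Lemma~\ref{lem:X}, $|x|$ and $|x'|$ are bounded by a constant $C$, and~\eqref{eq:nodiss} is equivalent to $\Ex x-\Ex x'\to0$. Equation~\eqref{eq:intertwine} implies
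\begin{equation}\label{eq:laws}
 \Ex e^{it(x'+a)}-\Ex e^{itx}\to0\qquad\text{for all }t .
\end{equation}
By L\'evy's continuity theorem, $x'+a$ has the same limit in law as $x$ along every subsequence on which the latter converges. Hence $\Ex\min\{x'+a,C+1\}-\Ex x\to0$.

If (c) holds, we may take $a=0$. The last relation then gives~\eqref{eq:nodiss}, and Theorem~\ref{thm:criterion} gives the rest of (b). If (b) holds, Theorem~\ref{thm:criterion} provides instruments. Since $\min\{x'+a,C+1\}\geq x'+\min\{a,1\}$, we get $a\to0$ in probability. By~\eqref{eq:CS}, the phases $e^{-ita}$ can be dropped from~\eqref{eq:criterion}, so (c) holds with $\cN=\sum_a\cN_a$.

Finally, if the sequences are reversibly convertible in either model, then~\eqref{eq:Sigman} holds in both directions. Both rates are therefore dissipationless, and the corollary follows from the theorem.
\end{proof}

\subsection{Remarks on collapsed divergences, pure states, and irreversibility}

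\subsubsection{States whose min and max divergences collapse}

Such sequences are reversibly convertible by Gibbs-preserving maps through a simple measure-and-prepare protocol~\cite[Appendix~B]{SFKMNB}. Corollary~\ref{cor:rev} turns this into reversibility under thermal operations. For extensive sequences, it thereby recovers the conversion statement in Theorem~2 of Ref.~\cite{SFKMNB} without any estimate on the coherence of the states.

\subsubsection{Pure states}

For pure states the criterion can be evaluated explicitly. The answer is a one-sided, macroscopic analogue of the convolution condition for phase references~\cite{GS}.

\begin{proposition}\label{prop:pure}
Let $\hP,\hP'$ be extensive sequences of pure states, in which the laws of $H_n/n$ and $H'_n/n$ converge to $\mu$ and $\mu'$. Then $\hP\xrightarrow[\mathrm{TO}]{w}\hP'$ if and only if $\mu*\delta_w=\mu'*\kappa$ for a probability measure $\kappa$ on $[0,\infty)$. The sequences are reversibly convertible at rate $w$, in either model, if and only if $\mu'=\mu*\delta_w$.
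\end{proposition}

\begin{proof}
Take $w=0$, and call the vectors $\psi,\psi'$. If the conversion is possible, use the notation of Section~\ref{sec:proof4}. By~\eqref{eq:Xapprox}, the laws of $x$ and $x'$ tend to $\mu$ and $\mu'$. Since the target is pure, $V\psi\simeq\psi'\otimes\xi$ for some unit vectors $\xi$. Thus $x'$ and $a$ are asymptotically independent. By~\eqref{eq:laws}, $x'+a$ converges in law to $\mu$. The laws of $a$ are therefore tight, and any limit point $\kappa$ satisfies $\mu=\mu'*\kappa$.

Conversely, choose finitely supported measures $\kappa_n\to\kappa$ on $[0,\infty)$. Put $\Psi=\psi'\otimes\sum_a\sqrt{\kappa_n(a)}\ket a$ and $A\ket a=na\ket a$. The law of $(H'+A)/n$ in $\Psi$ tends to $\mu$. Partition $\mathbb R$ into intervals of length $\theta$ whose endpoints are not atoms of $\mu$. For each of the finitely many intervals of positive measure, map the normalized spectral component of $\psi$ to that of $\Psi$. Extend this map to an isometry $V$ by enlarging the environment, with $A=0$ on the new part. Then
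\[
 \|Ve^{itH/n}\psi-e^{it(H'+A)/n}\Psi\|\leq2|t|\theta+o(1),
\]
with the last term independent of $t$. Let $\theta\to0$ slowly. The instruments obtained by measuring $A/n$ satisfy~\eqref{eq:criterion}.

If the conversion is possible in both directions, comparing means forces $\kappa=\delta_0$. Corollary~\ref{cor:rev} extends the conclusion to GPMs.
\end{proof}

\subsubsection{Dissipation and irreversibility}

Take a qubit with $H_n=n\proj1$, which models two macroscopically distinct states of $n$ spins, and let $\ket+=(\ket0+\ket1)/\sqrt2$. The channel~\eqref{eq:FOR} converts $\ket1$ into $\ket+$ with $\Sigma=n/2$. By Lemma~\ref{lem:basic}, thermal operations with a sublinear clock cannot do this at any work rate. The two models can thus differ when the dissipation is extensive.

Dephasing converts $\proj+$ into $I/2$ with $\Sigma=\ln2$, so the rate zero is dissipationless. Lemma~\ref{lem:basic} excludes the reverse conversion for thermal operations, and Theorem~\ref{thm:nodiss} then excludes it at rate zero for Gibbs-preserving maps. Yet $\tr\chi_n(t)\to(1+e^{it})/2$ for both states. The limiting law of the free energy per site therefore does not determine the reversibility class, and the operator-valued criterion is needed.

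\section{Discussion}\label{sec:discussion}

For finite-dimensional systems, the advantage of Gibbs-preserving channels over thermal operations in approximate state conversion is limited by their entropy production. The link between reversibility and coherence found in Ref.~\cite{SFKMNB} therefore extends to states that are themselves highly coherent.

\paragraph*{States and processes.}
In the trade-off relations of Refs.~\cite{TTK,TT}, a channel whose action on suitable test states can be undone may require a large amount of coherence. There is no conflict with Theorem~\ref{thm:clock}. Those relations measure irreversibility by a recovery error, and they concern the implementation of a channel. We measure it by the loss of free energy and ask only for the output state. Section~\ref{sec:reference} shows that this restriction is necessary.

\paragraph*{The measure of coherence.}
We have quantified a clock by its energy range, and our protocol consumes part of the clock. We have not determined the optimal range when the clock must be returned close to its initial state, nor the optimal dependence on $\varepsilon$ when $\Sigma\ll1$.

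\paragraph*{Reversibility classes.}
Corollary~\ref{cor:rev} removes the bath, the clock, and the Gibbs condition from the description of a reversibility class. What remains is a comparison of two families of operators under unrestricted channels. It reduces to the equality of two probability laws for pure states. Which other many-body states admit an equally explicit invariant is an open question.

\appendix

\section{Thermal implementation of a time-averaged map}

We prove Proposition~\ref{prop:implement} in three steps. The first is the discretization of Ref.~\cite[Proposition~7]{SFKMNB}, and the second is the standard use of a reference frame~\cite{BRS}. The third plays the role of the conditional erasure in Refs.~\cite{FBB,YIS}. For it we adapt the fermionic moment estimate that Haagerup and Musat used for the noncommutative Khintchine inequality~\cite{HM}.

\begin{proof}
\emph{Step 1: Integer spectra.}
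Replace $H$ by $\lceil H\rceil$ and $H'$ by $\lfloor H'\rfloor$. The condition $\cE(\gamma)\leq e^w\gamma'$ is preserved.

Each replacement, or its inverse, moves the $k$th level by an amount $a_k$ with $|a_k|\leq1$. To perform it, use a clock $L^2([-L/2,L/2])$ whose Hamiltonian is the position, prepared in the constant wave function $\zeta$. Translate it by $-a_k$ into $L^2([-L/2-1,L/2+1])$, conditioned on $k$. This is an energy-conserving isometry. Projecting the clock onto $\zeta$ leaves the Kraus operator $\sum_k(1-|a_k|/L)\proj k$. The two replacements therefore cost a trace-norm error of at most $4/L$ and a clock range of $L+2$.

The rounding also changes $\cU'_{-t}\cE\,\cU_t(\rho)$ by at most $\min\{2,4|t|\}$ in trace norm. The weight of $k_L$ outside $[-L^{-1/2},L^{-1/2}]$ is at most $4/(\pi\sqrt L)$. Thus $\cE_L(\rho)$ changes by at most $(4+8/\pi)/\sqrt L\leq7/\sqrt L$. It now suffices to treat integer spectra with error $2e^{-v/2}$ and clock range $L-1$.

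\emph{Step 2: A covariant map.}
Let $C$ have Hamiltonian $H_C=\sum_{j=0}^{L-1}j\proj j$, and put $\ket{\xi_t}=\sum_je^{ijt}\ket j$. Define a CP map from $SC$ to $S'$ by
\[
 \Lambda(Y)=\frac1{2\pi}\int_{-\pi}^{\pi}\cU'_t\circ\cE\circ\cU_{-t}\bigl(\bra{\xi_t}Y\ket{\xi_t}\bigr)\,dt .
\]
It is trace nonincreasing because $\int_{-\pi}^\pi\proj{\xi_t}\,dt=2\pi I$. It commutes with time evolution, as a shift of the periodic variable $t$ shows.

For $\zeta=\xi_0/\sqrt L$, the density $|\langle\xi_t|\zeta\rangle|^2/(2\pi)$ has the Fourier coefficients~\eqref{eq:fejer} at integer $\nu$. Hence $\Lambda(\rho\otimes\proj\zeta)=\cE_L(\rho)$. Also, $\tr e^{-H_C}<e$ gives $\Lambda(\gamma\otimes e^{-H_C})\leq e^{w+1}\gamma'$. Include in the input a battery level of energy $w+v+1$, and call the total input Hamiltonian $H_{\mathrm{in}}$. Then $\Lambda(e^{-H_{\mathrm{in}}})\leq e^{-v}\gamma'$.

\emph{Step 3: The bath.}
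By covariance, $\Lambda$ has finitely many Kraus operators with $K_jH_{\mathrm{in}}=(H'+\lambda_j)K_j$ for real numbers $\lambda_j$. The properties of $\Lambda$ become
\[
 Q:=\sum_jK_j^\dagger K_j\leq I,\qquad\sum_je^{-\lambda_j}K_jK_j^\dagger\leq e^{-v}I .
\]
Let $B$ consist of fermionic modes with $H_B=\sum_j\lambda_jc_j^\dagger c_j$, and put $b_j=(1+e^{-\lambda_j})^{1/2}c_j$. Brackets denote the thermal average over $B$. By Wick's theorem,
\[
 \langle b_jb_k^\dagger\rangle=\delta_{jk},\qquad\langle b_jb_k^\dagger b_lb_m^\dagger\rangle=\delta_{jk}\delta_{lm}+e^{-\lambda_k}\delta_{jm}\delta_{kl}.
\]
The operator $T=\sum_jK_j\otimes b_j^\dagger$ conserves the total energy, and $\tr_B[T(\sigma\otimes\tau_B)T^\dagger]=\Lambda(\sigma)$ for every state $\sigma$.

The operator $T$ need not be a contraction, so we normalize it. The positive operator $M=T^\dagger T+I-Q$ commutes with $H_{\mathrm{in}}+H_B$, and
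\[
 \langle(M-I)^2\rangle=\langle(T^\dagger T)^2\rangle-Q^2=\sum_jK_j^\dagger\Bigl(\sum_ke^{-\lambda_k}K_kK_k^\dagger\Bigr)K_j\leq e^{-v}I .
\]
Since $T^\dagger T\leq M$, the operator $R=TM^{-1/2}$, with the inverse taken on the support, is an energy-conserving contraction with $T=RM^{1/2}$. From $T-R=R(M^{1/2}-I)$ and $(M^{1/2}-I)^2\leq(M-I)^2$, we get
\[
 \|(T-R)(\sigma\otimes\tau_B)^{1/2}\|_2^2\leq e^{-v}.
\]
By~\eqref{eq:vec}, replacing $T$ by $R$ changes the output by at most $2e^{-v/2}$ in trace norm.

Finally, let $R$ leave the battery in a level $\ket{E'}$ of energy zero. Complete it to an energy-conserving isometry by sending $(I-R^\dagger R)^{1/2}$ into additional battery levels of matching energies. The projection onto $\ket{E'}$ removes this part. All three steps are then realized by one energy-conserving isometry, with work $w+v+1$, clock range at most $2L+1\leq3L$, and the stated error.
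\end{proof}

\end{document}
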